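\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{Booby Trap Search on Hereditary Hypergraphs:\\ A $4/e$-Approximation That Is Optimal Unless $\mathrm{P}=\mathrm{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the booby trap game of Lidbetter and Lin, a {\em Hider} traps $k$ of $n$ boxes. A {\em Searcher} opens the boxes in one hyperedge of a hypergraph, and keeps their rewards only if she meets no trap.
We determine how well this game can be solved in polynomial time, when the hyperedges are listed and $k$ is part of the input.
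Suppose the hypergraph is hereditary, so that the Searcher is always free to skip a box.
Then the value lies between $L$ and $(4/e)L$, where $L$ is the optimum of a single linear program, and this program yields strategies that achieve both bounds.
Unless $\mathrm{P}=\mathrm{NP}$, the factor $4/e\approx 1.47$ cannot be improved for estimating the value, for finding a Hider strategy, or for finding a Searcher strategy, even with unit rewards and hyperedges of bounded size.
On arbitrary hypergraphs the corresponding threshold is an additive error of $1/e$ times the largest reward of a hyperedge.
We also disprove the conjecture of Lidbetter and Lin on the form of an optimal Searcher strategy.
Strategies of that form can lose an unbounded factor with two traps, although on hereditary hypergraphs the best of them loses a factor of less than $2.32$.
\end{abstract}

\newpage

\section{Introduction}
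\label{sec:introduction}

We study a zero-sum game introduced by \cite{LL20}.
The vertices $[n]\equiv\{1,\ldots,n\}$ of a hypergraph $G$ are boxes, and box $i$ holds a reward $r_i\ge 0$.
The Hider places booby traps in a set $H$ of $k$ boxes, where $1\le k\le n-1$.
Without seeing $H$, the Searcher picks a member $S$ of the set $E$ of hyperedges.
She maximizes, and he minimizes, the payoff
\[
R(S,H)=
\begin{cases}
r(S), & \text{if } S\cap H=\emptyset,\\
0, & \text{otherwise.}
\end{cases}
\]
Here and below, $z(S)\equiv\sum_{i\in S}z_i$ for any vector $z$.
We also use $R$ for expected payoffs under mixed strategies, and write $V$ for the value of the game.
A Searcher strategy $p$ {\em guarantees} $\min_H R(p,H)$, and a Hider strategy $q$ {\em concedes} $\max_S R(S,q)$.
We always include $\emptyset$ in $E$, which does not change the value, and we assume that $r^*\equiv\max_{S\in E}r(S)$ is positive.

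The hypergraph is {\em hereditary} if every subset of a hyperedge is a hyperedge.
This condition is natural in the applications that Lidbetter and Lin propose.
A drone with enough fuel to visit a set of sites can visit any subset of them, and a machine that can run a batch of jobs can run part of the batch.
Complete hypergraphs, limits on the number of boxes opened, time budgets and conflicts between boxes all give hereditary hypergraphs.

For background on search games, see \cite{AlpernGal}.
\cite{LL20} solve the game on $1$-uniform hypergraphs, and on the complete hypergraph when the rewards are equal, when $k=1$, and when $(n,k)=(4,2)$.
They expect no simple formula in general.
They conjecture, however, that on every hypergraph the Searcher has an optimal strategy whose positive probabilities are proportional to $1/r(S)$.
\cite{LL24} study continuous versions of the game.
For one trap on a network, \cite{Rostami} expresses the value through fractional partitions, solves the game on trees, and finds the largest loss from using an integral partition.
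\cite{GoldbergRudolf} treat the one-player problem in which the boxes fail independently with known probabilities.
We know of no earlier constant-factor estimate of $V$ that holds for all hereditary hypergraphs and all $k$.

Our aim is to find out how much of a general solution is possible.
Let $\Y\equiv\{y\in[0,1]^n: y([n])=k\}$, and define
\begin{equation}
L\equiv\min_{y\in\Y}\ \max_{S\in E}\ r(S)\,\bigl(1-y(S)\bigr).
\label{eq:L}
\end{equation}
This is a linear program in $n+1$ variables, and $L\ge 0$ because $\emptyset\in E$.
Our main result is that every hereditary hypergraph satisfies
\[
L\le V\le \frac4e\,L,
\]
and that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant factor for the value or for the strategy of either player.
In statements about algorithms, the input consists of $k$, rational rewards, and a list of the hyperedges, unless we say otherwise.
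A mixed strategy is output as a list of pure strategies with rational probabilities.
Both players have optimal strategies of polynomial size in this format.

Several of our tools are known.
Programs like \eqref{eq:L}, in which a probability of capture is replaced by a sum of marginals, were used for network security games by \cite{Tsai}.
The Hider's strategy comes from the rounding methods of \cite{AS} and \cite{Srinivasan}.
Our hard instances adapt the coverage construction of \cite{Feige}, using the symmetry among colors that \cite{FHKS} exploited for the domatic number.
There are two main new ingredients.
The first is a sharp inequality, Lemma~\ref{lem:key}, which controls the probability of {\em avoiding} the traps multiplicatively; the usual analysis of coverage controls it only additively.
The second is a product construction that proves hardness for the Searcher.
Her case does not follow from the hardness of the value, because the guarantee of a given Searcher strategy is itself hard to compute.

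Section~\ref{sec:arbitrary} constructs the two strategies on an arbitrary hypergraph.
Section~\ref{sec:hereditary} proves the factor $4/e$, and Section~\ref{sec:hard} shows that it is optimal.
Section~\ref{sec:conjecture} settles the conjecture, and Section~\ref{sec:conclusion} concludes.

\section{The game on an arbitrary hypergraph}
\label{sec:arbitrary}

We start with the Searcher.
Let $E^+$ be the set of hyperedges with positive reward.
A {\em fractional matching} is a vector $x\ge 0$, indexed by $E^+$, such that $\sum_{S\ni i}x_S\le 1$ for every box $i$.
For a fractional matching $x\ne 0$, define
\[
\lambda(x)\equiv\Bigl(\sum_{S\in E^+}\frac{x_S}{r(S)}\Bigr)^{-1},
\qquad
W(x)\equiv\Bigl(\sum_{S\in E^+}x_S-k\Bigr)\lambda(x).
\]
When $x$ is the indicator of a partition, $W(x)$ is the partition bound of \cite{LL20}.
For $k=1$, the fractional version appears in \cite{Rostami}.

\begin{lemma}
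\label{lem:searcher}
The Searcher strategy $p^x(S)\equiv\lambda(x)\,x_S/r(S)$ guarantees at least $W(x)$.
If $L>0$, then $\max_x W(x)=L$, and a maximizer can be found in polynomial time.
\end{lemma}
\textit{Proof.}
The hyperedges that meet a set $H$ of $k$ boxes have total weight at most $k$, so
\[
R(p^x,H)=\lambda(x)\sum_{S:\,S\cap H=\emptyset}x_S\ \ge\ W(x).
\]

For $v\ge 0$, linear programming duality gives
\begin{align*}
\tau(v)&\equiv\min\Bigl\{y([n]): y\ge 0,\ \ y(S)\ge 1-\frac{v}{r(S)}\text{ for all }S\in E^+\Bigr\}\\
&=\max\Bigl\{\sum_{S\in E^+}x_S\Bigl(1-\frac{v}{r(S)}\Bigr): x\text{ is a fractional matching}\Bigr\}.
\end{align*}
A feasible $y$ remains feasible if its coordinates are truncated at $1$, or if they are increased.
Hence $\tau(v)\le k$ if and only if $L\le v$.
The second expression shows that $\tau$ is continuous, so $L>0$ implies $\tau(L)=k$.
This equation says that $W(x)\le L$ for every fractional matching $x\ne 0$, with equality when $x$ solves the second program at $v=L$.
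Such an $x$ is found by computing $L$ and then solving that program.
\hfill $\Box$

\bigskip

The next lemma says that the Hider, using exactly $k$ traps, can do as well as if he trapped each box $i$ independently with probability $y_i$.
It is a form of the rounding of \cite{AS} and \cite{Srinivasan}, and we include the short proof.

\begin{lemma}
\label{lem:hider}
For every $y\in\Y$ there is a Hider strategy $q$ such that
\[
R(S,q)\le r(S)\prod_{i\in S}(1-y_i)\qquad\text{for all } S\in E.
\]
If $y$ is rational, such a strategy can be found in polynomial time.
\end{lemma}
\textit{Proof.}
Write $f_S(z)\equiv\prod_{i\in S}(1-z_i)$.
If $z\in\Y$ is not integral, it has at least two fractional coordinates, say $i$ and $j$.
The points of $\Y$ obtained by changing $(z_i,z_j)$ to $(z_i+t,z_j-t)$ form a segment, and both ends have fewer fractional coordinates than $z$.
Each $f_S$ is concave on this segment, because it is a polynomial in $t$ of degree at most $2$ in which $t^2$ has a nonpositive coefficient.
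Move from $z$ to a random end of the segment, with probabilities chosen so that the mean is $z$.
This move does not increase the expectation of any $f_S$.

Starting from $y$, at most $n$ rounds of such moves lead to the indicator of a random set $H$ of $k$ boxes.
It satisfies $\Pr(S\cap H=\emptyset)\le f_S(y)$, as required.

To list a strategy in polynomial time, keep the whole distribution of $z$.
After each round, replace it by a basic feasible solution of
\[
q\ge 0,\qquad \sum_z q(z)=1,\qquad \sum_z q(z)f_S(z)\le f_S(y)\quad (S\in E),
\]
where $z$ ranges over the current support.
At most $|E|+1$ points remain.
A common denominator of $y$ is a common denominator of every $z$ that occurs, so all numbers have polynomial size.
\hfill $\Box$

\begin{theorem}
\label{th:additive}
On every hypergraph, $L\le V\le L+r^*/e$.
A Searcher strategy that guarantees at least $L$, and a Hider strategy that concedes at most $L+r^*/e$, can be found in polynomial time.
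\end{theorem}
\textit{Proof.}
If $L=0$, every Searcher strategy guarantees at least $L$; otherwise use Lemma~\ref{lem:searcher}.
For the Hider, apply Lemma~\ref{lem:hider} to a minimizer $y$ of \eqref{eq:L}.
Since $e^{-u}\le\max\{1-u,0\}+1/e$ for $u\ge 0$, every hyperedge satisfies $R(S,q)\le r(S)e^{-y(S)}\le L+r^*/e$.
\hfill $\Box$

\bigskip

We have $V=L$ when $G$ is $1$-uniform, by Lemma~\ref{lem:hider}.
We also have $V=L$ when $k=1$, since $\Y$ is then the set of mixed strategies of the Hider.
In general, though, $L$ can be zero when $V$ is positive.
For example, let the nonempty hyperedges be the six pairs among four boxes, with unit rewards and $k=2$.
Then $y_i=1/2$ gives $L=0$, while $V=1/3$.

\section{The game on a hereditary hypergraph}
\label{sec:hereditary}

On a hereditary hypergraph, the same two strategies are within a constant factor of each other.
The reason is that a set which does well against independent traps has a subset which does well in \eqref{eq:L}.

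\subsection{The factor $4/e$}

\begin{lemma}
\label{lem:key}
Let $S$ be a finite set, and let $r_i\ge 0$ and $y_i\in[0,1]$ for $i\in S$. Then
\[
\max_{T\subseteq S}\ r(T)\bigl(1-y(T)\bigr)\ \ge\ \frac e4\; r(S)\prod_{i\in S}(1-y_i).
\]
\end{lemma}
\textit{Proof.}
The claim is trivial if $r(S)=0$.
By scaling and continuity, we may assume that $r(S)=1$ and that $0<y_i<1$ for all $i$.
Write $M$ for the left-hand side, and put $u\equiv y(S)$ and $P\equiv\prod_{i\in S}(1-y_i)$.
We must show that $M\ge eP/4$. There are three cases.

\begin{enumerate}
\item
Suppose that $u\le 1/2$.
The inequality $1-u\ge e^{1-u}/4$ holds at $u=0$ and at $u=1/2$, so by convexity it holds between them.
Taking $T=S$ and using $P\le e^{-u}$ gives $M\ge eP/4$.

\item
Suppose that $u>1/2$ and that $r_i\le 1/2$ for all $i$.
Divide a circle of circumference $u$ into consecutive pieces of lengths $y_i$, for $i\in S$.
Choose an arc of length $1/2$ uniformly at random, and let $T$ be the set of those $i$ whose piece has its midpoint in the arc.
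Then $\Pr(i\in T)=1/(2u)$.

Fix $i$, and unroll the circle periodically onto the real line, with the midpoint of piece $i$ at $0$.
The copies of the pieces tile the line.
Write $|I|$ for the length of a tile $I$ and $m_I$ for its midpoint.
Given that $i\in T$, the arc lifts to an interval $[\xi-1/2,\xi]$, where $\xi$ is uniform on $[0,1/2]$.
This interval is shorter than the circle, so $y(T)$ is the total length of the tiles whose midpoints it contains.
It contains a point $m$ with probability $\Lambda(m)\equiv\max\{1-2|m|,0\}$.
Hence
\[
\Ex\bigl[y(T)\mid i\in T\bigr]=\sum_I |I|\,\Lambda(m_I).
\]
The function $\Lambda$ is convex on each side of $0$.
Therefore $|I|\Lambda(m_I)\le\int_I\Lambda$ for every tile except the one centered at $0$.
For that tile, $|I|\Lambda(0)=\int_I\Lambda+y_i^2/2$.
Since $\Lambda$ has total integral $1/2$, we obtain
\[
\Ex\bigl[1-y(T)\mid i\in T\bigr]\ \ge\ \frac{1-y_i^2}{2}.
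\]
Multiplying by $r_i\Pr(i\in T)$ and summing over $i$ gives
\[
M\ \ge\ \Ex\bigl[r(T)(1-y(T))\bigr]\ \ge\ \frac1{4u}\sum_{i\in S}r_i\,(1-y_i^2).
\]
Now
\[
\sum_{i\in S}r_i(1-y_i^2)\ \ge\ \prod_{i\in S}(1-y_i^2)^{r_i}\ \ge\ \prod_{i\in S}(1-y_i^2)^{1/2}\ \ge\ \prod_{i\in S}e^{y_i}(1-y_i)=e^uP.
\]
The first step is the weighted arithmetic--geometric mean inequality, the second uses $r_i\le 1/2$, and the third uses $\ln\frac{1+y}{1-y}\ge 2y$.
Since $e^u\ge eu$, it follows that $M\ge eP/4$.

\item
Suppose that $r_j>1/2$ for some $j$.
Put $z\equiv 1-y_j$ and $t\equiv y(S\setminus\{j\})$, so that $P\le ze^{-t}$.
If $t\ge 1/3$, then $T=\{j\}$ gives $M\ge z/2\ge ze^{1-t}/4$, because $e^{2/3}<2$.

If $t<1/3$, put $c\equiv 3(1-t)/4$.
We have $c\ge e^{1-t}/4$, by convexity and a check at $t=0$ and $t=1/3$.
It therefore suffices to show that $M\ge cz$.
If this fails, then the sets $\{j\}$, $S\setminus\{j\}$ and $S$ give, respectively,
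\[
r_j<c,\qquad (1-r_j)(1-t)<cz,\qquad (1-c)z<t.
\]
Together these imply $(1-c)^2(1-t)<ct$.
Substituting the value of $c$ turns this into $(1+3t)^2<12t$, or $(1-3t)^2<0$, which is impossible.
\end{enumerate}
These cases cover all possibilities.
\hfill $\Box$

\begin{theorem}
\label{th:main}
On every hereditary hypergraph, for all rewards and all $k$,
\[
L\le V\le\frac4e\,L .
\]
A Searcher strategy that guarantees at least $L$, and a Hider strategy that concedes at most $4L/e$, can be found in polynomial time from the list of hyperedges.
The inequality is false with any smaller constant in place of $4/e$.
\end{theorem}
\textit{Proof.}
The claims about the Searcher are part of Theorem~\ref{th:additive}.
Let $y$ be a minimizer of \eqref{eq:L}, and let $q$ be the strategy of Lemma~\ref{lem:hider}.
Every subset of a hyperedge $S$ is a hyperedge, so Lemma~\ref{lem:key} gives
\[
R(S,q)\ \le\ r(S)\prod_{i\in S}(1-y_i)\ \le\ \frac4e\max_{T\subseteq S}r(T)\bigl(1-y(T)\bigr)\ \le\ \frac4e\,L.
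\]

For the last claim, take the complete hypergraph with unit rewards.
The vector $y_i=k/n$ shows that $L\le n/(4k)$.
As in \cite{LL20}, the Searcher can open each box independently with probability $1/(k+1)$, which guarantees $(n-k)k^k/(k+1)^{k+1}$.
Hence
\[
\frac VL\ \ge\ 4\Bigl(1-\frac kn\Bigr)\Bigl(\frac{k}{k+1}\Bigr)^{k+1}.
\]
With $n=k^2$, the right-hand side tends to $4/e$ as $k\to\infty$.
\hfill $\Box$

\bigskip

To illustrate, take the complete hypergraph with $n=6$, $k=2$ and unit rewards.
Here $L=2/3$, attained at $y_i=1/3$, and Lemma~\ref{lem:hider} gives $V\le 8/9$.
The exact value is $4/5$ \citep{LL20}.

The two ends of the range in Theorem~\ref{th:main} have continuous counterparts in \cite{LL24}.
There the value is $1/(4k)$ when the Searcher takes an arc of a circle of length $1$.
It is asymptotic to $1/(ek)$ when she may take any measurable subset of a region of measure $1$.
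The random arc in Lemma~\ref{lem:key} is a discrete version of her optimal strategy on the circle.

\subsection{Two extensions}

A hereditary hypergraph is often described by its maximal hyperedges alone, and this list can be exponentially shorter than $E$.
Almost nothing is lost by working with the shorter list.

\begin{proposition}
\label{prop:maximal}
Let a hereditary hypergraph be given by its maximal hyperedges, and let $1/\varepsilon\ge 2$ be an integer.
In time polynomial in the input size and $1/\varepsilon$, one can find a number $v$, a Searcher strategy that guarantees at least $v$, and a vector $y\in\Y$ with the following property.
By applying the random moves of Lemma~\ref{lem:hider} to $y$, the Hider concedes at most $4v/(e(1-\varepsilon))$.
\end{proposition}
\textit{Proof.}
For $S\in E^+$ with largest reward $r_j$, round each reward in $S$ down to a multiple of $\varepsilon r_j/n$, and let $\tilde r(S)$ be the sum.
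Put $\tilde r(S)=0$ for the other hyperedges.
Then $(1-\varepsilon)r(S)\le\tilde r(S)\le r(S)$.
Let $v\ge 0$ be the optimum of \eqref{eq:L} with $\tilde r$ in place of $r$.

Fix a maximal hyperedge and a box $j$ in it with $r_j>0$.
Consider its subsets $S$ that contain $j$ as a box of largest reward.
On these sets $\tilde r$ takes at most $n^2/\varepsilon+1$ values, and the knapsack dynamic program minimizes $y(S)$ for each value.
Thus the constraints of the rounded program can be separated exactly in polynomial time.
The ellipsoid method \citep{GLS} then finds $v$, an optimal $y$, and a family $E'\subseteq E$ of polynomial size, containing $\emptyset$, whose constraints give the same optimum.

With the original rewards, the optimum of \eqref{eq:L} over $E'$ is at least $v$.
Theorem~\ref{th:additive}, applied to $E'$, therefore supplies the Searcher strategy.
Also $r(T)(1-y(T))\le v/(1-\varepsilon)$ for all $T\in E$, so Lemmas~\ref{lem:hider} and~\ref{lem:key} give the bound for the Hider.
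\hfill $\Box$

\bigskip

Theorem~\ref{th:main} also holds when rewards overlap, as they may for intelligence gathered at nearby sites.
Replace $r(S)$ by a nondecreasing submodular function $f(S)$ with $f(\emptyset)=0$.
Lemmas~\ref{lem:searcher} and~\ref{lem:hider} do not use additivity.
For Lemma~\ref{lem:key}, add the boxes of $S$ one at a time, and let $r_i$ be the increase in $f$ when box $i$ is added.
Then $r(S)=f(S)$, and submodularity gives $r(T)\le f(T)$ for all $T\subseteq S$.
So the inequality for $r$ implies the inequality for $f$.

\section{Optimality of the bounds}
\label{sec:hard}

We now show that no efficient method improves the constants in Theorems~\ref{th:additive} and~\ref{th:main}.

\begin{theorem}
\label{th:hard}
Suppose that $\mathrm{P}\ne\mathrm{NP}$, and fix constants $1\le\rho<4/e$ and $0\le\eta<1/e$.
None of the following six tasks has a polynomial-time algorithm.
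This remains true when all rewards equal $1$ and the hyperedges have size bounded by a constant depending on $\rho$ or $\eta$.
\begin{enumerate}
\item[(a)] On hereditary hypergraphs, find
(i) a number $v$ with $v\le V\le\rho v$;
(ii) a Hider strategy that concedes at most $\rho V$;
(iii) a Searcher strategy that guarantees at least $V/\rho$.
\item[(b)] On arbitrary hypergraphs, find
(i) a number $v$ with $v\le V\le v+\eta r^*$;
(ii) a Hider strategy that concedes at most $V+\eta r^*$;
(iii) a Searcher strategy that guarantees at least $V-\eta r^*$.
\end{enumerate}
\end{theorem}

Parts (b)(i) and (b)(ii) are essentially the theorem of \cite{Feige} on maximum coverage.
For part (a), it is not enough that $k$ traps can meet every maximal hyperedge, because the Searcher could simply skip those boxes.
The position of the trap within each hyperedge must also be unpredictable.
We first construct hypergraphs with this property, and then take products of them.

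\subsection{A family of hard hypergraphs}

We use two published results.
\begin{enumerate}
\item
\citep{FHKS}
There are a constant $\gamma_0>0$ and a polynomial-time map from Boolean formulas to $5$-regular graphs with the following property.
If the formula is satisfiable, the graph has a proper $3$-coloring.
Otherwise, every $3$-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.
\item
\citep{Raz}
If a two-prover one-round game has value at most $1-\gamma$, where $\gamma>0$, then its $\ell$-fold parallel repetition has value at most $\zeta^\ell$.
Here $\zeta<1$ depends only on $\gamma$ and on the sizes of the answer sets.
\end{enumerate}

They are combined in the usual way.
Given the graph, let $A$ be the set of $\ell$-tuples of edges and $B$ the set of $\ell$-tuples of vertices.
Call $a\in A$ and $b\in B$ {\em adjacent} if $b_t$ is an endpoint of $a_t$ for every $t\in[\ell]$, and let $A_b$ be the set of tuples adjacent to $b$.
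Since the graph is regular, each member of a uniformly random adjacent pair is uniformly distributed.

A {\em label} of $b$ is an element of $C\equiv\{1,2,3\}^\ell$.
A label of $a$ assigns, separately for each $t$, two different colors to the endpoints of $a_t$.
So $a$ has $6^\ell$ labels.
For adjacent $a$ and $b$, reading off the color of $b_t$ in each coordinate gives a map $\pi_{ab}$ from the labels of $a$ onto $C$.
This map is exactly $2^\ell$-to-one.
A labeling of $A$ and $B$ {\em satisfies} the pair $(a,b)$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$.

If the formula is unsatisfiable and $\ell=1$, no labeling satisfies more than a fraction $1-\gamma_0/2$ of the adjacent pairs.
By Raz's theorem, for every $\delta>0$ we can therefore fix $\ell$ so that, for every unsatisfiable formula,
\begin{equation}
\text{no labeling satisfies more than a fraction $\delta^2$ of the adjacent pairs.}
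\label{eq:sound}
\end{equation}

\begin{lemma}
\label{lem:gadget}
For every $\delta>0$ there are an integer $d\ge 2$ and a polynomial-time algorithm with the following properties.
Given a Boolean formula $\varphi$, the algorithm outputs a set $X$ of size divisible by $d$ and a nonempty family $\F$ of $d$-element subsets of $X$.
\begin{enumerate}
\item
If $\varphi$ is satisfiable, then $X$ can be partitioned into $d$ classes of equal size so that every member of $\F$ has exactly one element in each class.
\item
If $\varphi$ is unsatisfiable, then there is a distribution on the sets $S\in\F$ such that, for every $H\subseteq X$,
\[
\Pr(S\cap H=\emptyset)\ \ge\ e^{-h}-\delta\sqrt h,\qquad\text{where } h\equiv\frac{d\,|H|}{|X|}.
\]
\end{enumerate}
\end{lemma}
\textit{Proof.}
Fix $\ell$ as in \eqref{eq:sound}, and let $d\equiv 6^\ell$.
Let $X$ be the set of pairs $(a,\sigma)$, where $a\in A$ and $\sigma$ is a label of $a$.
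Thus $|X|=d|A|$.
For each $b\in B$ and each function $g:C\to A_b$, the family $\F$ contains the set
\[
S_{b,g}\equiv\bigl\{(a,\sigma): a\in A_b,\ \ g(\pi_{ab}(\sigma))=a\bigr\}.
\]
Each $c\in C$ contributes the $2^\ell$ labels of $g(c)$ that map to $c$, so $|S_{b,g}|=3^\ell 2^\ell=d$.
Since $\ell$ is fixed and $|A_b|=5^\ell$, the construction takes polynomial time.

Suppose that $\varphi$ is satisfiable, and let $\chi$ be a proper $3$-coloring of the graph.
Let $\alpha$ be an $\ell$-tuple of permutations of $\{1,2,3\}$.
Label every $a\in A$ by using the coloring $\alpha_t\circ\chi$ in coordinate $t$, and let $X_\alpha$ be the resulting set of $|A|$ pairs $(a,\sigma)$.
The six permutations produce each proper coloring of an edge exactly once, so the $d$ sets $X_\alpha$ partition $X$.
For fixed $\alpha$ and $b$, the labels given to the members of $A_b$ all map to the same $c\in C$, namely $c_t=\alpha_t(\chi(b_t))$.
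Hence $S_{b,g}$ contains exactly one element of $X_\alpha$, the one with $a=g(c)$.

Now suppose that $\varphi$ is unsatisfiable.
Choose $b$ uniformly, and then choose $g$ uniformly.
Given $H\subseteq X$, put $H_a\equiv\{\sigma:(a,\sigma)\in H\}$, and let $h_b$ be the average of $|H_a|$ over $a\in A_b$.
Then $\Ex h_b=\Ex|H_a|=h$.
Let $w_{bc}$ be the fraction of $a\in A_b$ for which $c\in\pi_{ab}(H_a)$, and put $\mu_b\equiv\max_c w_{bc}$.
Note that $\sum_c w_{bc}\le h_b$.
The values $g(c)$ are independent, which gives the equality in
\begin{equation}
\Pr(S_{b,g}\cap H=\emptyset\mid b)=\prod_{c\in C}(1-w_{bc})\ \ge\ e^{-h_b}-\mu_b.
\label{eq:avoid}
\end{equation}
The inequality is trivial if $\mu_b=1$.
Otherwise, the bound $1-w\ge e^{-w/(1-w)}$ shows that the product is at least $Q\equiv e^{-h_b/(1-\mu_b)}$.
The arithmetic--geometric mean inequality then gives
\[
e^{-h_b}=Q^{1-\mu_b}\le(1-\mu_b)Q+\mu_b\le Q+\mu_b,
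\]
which proves \eqref{eq:avoid}.

It remains to bound $\Ex\mu_b$.
Give each $b$ a label $c_b$ that maximizes $w_{bc}$.
Give each $a$ a uniformly random label from $H_a$, or any label if $H_a$ is empty.
For a random adjacent pair $(a,b)$, let $J$ be the indicator of the event $c_b\in\pi_{ab}(H_a)$, so that $\Ex J=\Ex\mu_b$.
The expected fraction of satisfied pairs is at least $\Ex[J/|H_a|]$, where $0/0$ is read as $0$.
By the Cauchy--Schwarz inequality and \eqref{eq:sound},
\[
(\Ex\mu_b)^2=(\Ex J)^2\ \le\ \Ex\Bigl[\frac{J}{|H_a|}\Bigr]\;\Ex|H_a|\ \le\ \delta^2h.
\]
Averaging \eqref{eq:avoid} over $b$, and using $\Ex e^{-h_b}\ge e^{-h}$, completes the proof.
\hfill $\Box$

\subsection{Products of hard hypergraphs}

Fix $\delta$, and apply Lemma~\ref{lem:gadget} to formulas $\varphi_1,\ldots,\varphi_N$ to obtain pairs $(X_j,\F_j)$, all with the same $d$.
We define two games on the set of boxes $X\equiv X_1\times\cdots\times X_N$.
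Both have unit rewards and $k\equiv|X|/d$ traps.

A {\em line in direction $j$} is a copy of $X_j$ obtained by fixing all coordinates other than the $j$th.
A {\em block in direction $j$} is a copy of a member of $\F_j$ inside such a line.
The nonempty hyperedges of the hypergraph $G$ are the blocks in all directions.
The hyperedges of the hereditary hypergraph $G^\downarrow$ are all subsets of blocks.
In both games $r^*=d$, and for fixed $N$ both can be listed in polynomial time.

\begin{lemma}
\label{lem:product}
The following statements hold for the games on $G$ and on $G^\downarrow$.
\begin{enumerate}
\item
If some $\varphi_j$ is unsatisfiable, then $V\ge(1/e-\delta)d$.
\item
The Hider has a strategy $q$ such that
\[
R(T,q)=|T|\Bigl(1-\frac{|T|}{d}\Bigr)
\]
whenever $T$ is a subset of a block in a direction $j$ for which $\varphi_j$ is satisfiable.
\end{enumerate}
\end{lemma}
\textit{Proof.}
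For the first statement, the Searcher chooses a line in direction $j$ uniformly at random.
She then chooses a block in that line from the distribution in Lemma~\ref{lem:gadget}.
Fix a set of $k$ traps, and let $h$ be $d/|X_j|$ times the number of traps on the chosen line.
The lines in direction $j$ partition $X$, so $\Ex h=1$.
The function $e^{-h}-\delta\sqrt h$ is convex, so she avoids all traps with probability at least $1/e-\delta$.

For the second statement, choose for each $j$ a map $\chi_j:X_j\to\mathbb{Z}_d$ that takes every value equally often.
If $\varphi_j$ is satisfiable, let its level sets be the classes from Lemma~\ref{lem:gadget}.
Define
\[
\chi(x_1,\ldots,x_N)\equiv\chi_1(x_1)+\cdots+\chi_N(x_N)\in\mathbb{Z}_d.
\]
Each of the $d$ level sets of $\chi$ has exactly $k$ boxes, and the Hider traps one of them uniformly at random.
On a block in a satisfiable direction, $\chi$ takes every value once.
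A subset $T$ of this block therefore contains a trap with probability $|T|/d$.
\hfill $\Box$

\subsection{Proof of Theorem~\ref{th:hard}}

By Lemma~\ref{lem:product}, the Hider can defend all satisfiable directions at once.
A good Searcher strategy must therefore put noticeable weight on an unsatisfiable direction, if there is one.
We turn this information into an algorithm for satisfiability by the pruning argument used for membership comparable sets by \cite{BKS} and \cite{Ogihara}.

\medskip
\noindent\textit{Proof.}
In case (a), use the games on $G^\downarrow$, put $\beta\equiv 1/4$, and choose $\delta>0$ so that
\[
\gamma\equiv\frac{1/e-\delta}{\rho}-\frac14>0.
\]
In case (b), use the games on $G$, put $\beta\equiv 0$, and choose $\delta>0$ so that $\gamma\equiv 1/e-\delta-\eta>0$.
Assign to each hyperedge the direction of one block that contains it.
In both cases, the strategy $q$ of Lemma~\ref{lem:product} holds every hyperedge with a satisfiable direction to a payoff of at most $\beta d$.

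For task (i), take $N=1$.
If $\varphi_1$ is satisfiable, then $v\le V\le\beta d$.
Otherwise $V\ge(1/e-\delta)d$, and so $v\ge(\beta+\gamma)d$.
Thus the output $v$ decides satisfiability.

For task (ii), we can compute the amount $u$ that the given Hider strategy concedes by running through the list of hyperedges.
Then $v=u/\rho$ solves task (i) in case (a), and $v=u-\eta r^*$ solves it in case (b).
(We may assume from the outset that $\rho$ and $\eta$ are rational, by increasing them slightly.)

For task (iii), suppose that a polynomial-time algorithm exists, and fix an integer $N>\max\{1,1/\gamma\}$.
We claim that, given any formulas $\psi_1,\ldots,\psi_N$, we can find in polynomial time an index $j$ such that
\begin{equation}
\text{if $\psi_j$ is satisfiable, then so is $\psi_i$ for some $i\ne j$.}
\label{eq:prune}
\end{equation}
To do so, put $\varphi_j\equiv\bigvee_{i\ne j}\psi_i$ for each $j$, and build the product game.
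Let $p$ be the Searcher strategy that the algorithm returns.
Choose a direction $j$ whose hyperedges have total probability at most $1/N$ under $p$.

If \eqref{eq:prune} fails, then $\psi_j$ is the only satisfiable formula among the $\psi_i$.
Hence $\varphi_j$ is unsatisfiable, and every other $\varphi_i$ is satisfiable.
By the first part of Lemma~\ref{lem:product}, $p$ guarantees at least $(\beta+\gamma)d$.
No payoff exceeds $d$, so the second part gives
\[
(\beta+\gamma)d\ \le\ R(p,q)\ \le\ \beta d+\frac dN\ <\ (\beta+\gamma)d.
\]
This contradiction proves the claim.

Finally, let $\psi$ be any Boolean formula.
We maintain a list of formulas that has a satisfiable member if and only if $\psi$ is satisfiable, starting with $\psi$ alone.
For each variable in turn, replace every formula in the list by the two formulas obtained by setting that variable to true and to false.
Then, while the list has at least $N$ members, apply the claim to $N$ of them and delete the member $\psi_j$.
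By \eqref{eq:prune}, a deletion never removes the last satisfiable member.
The list always has fewer than $2N$ members, each a restriction of $\psi$.
After the last variable they can all be evaluated.
This decides satisfiability in polynomial time, contrary to $\mathrm{P}\ne\mathrm{NP}$.
\hfill $\Box$

\section{The conjecture of Lidbetter and Lin}
\label{sec:conjecture}

Call a Searcher strategy {\em reciprocal} if it chooses among some family of hyperedges in $E^+$ with probabilities proportional to $1/r(S)$.
\cite{LL20} conjecture that some reciprocal strategy is always optimal.
The strategies $p^x$ of Lemma~\ref{lem:searcher} differ from these only by the weights $x_S$, and the next result shows that the weights are needed.

\begin{proposition}
\label{prop:false}
The conjecture fails on a hereditary hypergraph with $n=4$ and $k=1$.
Moreover, for every integer $s\ge 2$ there is a game on a non-hereditary hypergraph, with $k=2$ and $V\ge 1/3$, in which no reciprocal strategy guarantees more than $1/(s+2)$.
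\end{proposition}
\textit{Proof.}
For the first game, let the rewards be $(2,1,1,1)$.
Let the maximal hyperedges be $\{1\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$, each of reward $2$.
Choosing them with probabilities $2/5,1/5,1/5,1/5$ guarantees $6/5$.
If the Hider traps the four boxes with probabilities $2/5,1/5,1/5,1/5$, then these hyperedges earn $6/5$ and all others earn at most $4/5$.
So $V=6/5$.
An optimal Searcher strategy must use only the four maximal hyperedges, and must earn exactly $6/5$ against a trap in each box.
It therefore chooses $\{1\}$ with probability $2/5$.
A reciprocal strategy on these hyperedges is uniform on at most four sets, so it cannot do this.

For the second game, take one box for each $s$-element subset $I$ of $[2s]$, and one further box, called $0$.
The nonempty hyperedges are $S_0\equiv\{0\}$ and $S_j\equiv\{I:j\in I\}$, for $j\in[2s]$.
Give box $0$ the reward $1$ and every other box the reward $1/\binom{2s-1}{s-1}$, so that each of these hyperedges has reward $1$.
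The fractional matching with weight $1$ on $S_0$ and weight $1/s$ on every other $S_j$ has $W(x)=(3-2)/3$.
Hence $V\ge 1/3$.

A reciprocal strategy is uniform on $t$ of the sets $S_1,\ldots,S_{2s}$, possibly together with $S_0$.
If $t\le s$, one box meets all $t$ sets.
The Hider traps this box and box $0$, and the payoff is zero.
If $t>s$, he traps a box $I$ and the box $[2s]\setminus I$.
Only $S_0$ is then safe, and the payoff is at most $1/(t+1)\le 1/(s+2)$.
\hfill $\Box$

\bigskip

On hereditary hypergraphs the conjecture does hold up to a constant factor, even if the hyperedges used must be disjoint.

\begin{theorem}
\label{th:disjoint}
Let $\kappa\equiv\frac92e^{-2/3}<2.32$.
On every hereditary hypergraph, some reciprocal strategy on pairwise disjoint hyperedges guarantees at least $V/\kappa$.
\end{theorem}
\textit{Proof.}
We may assume that $V>0$.
Then more than $k$ singletons belong to $E^+$, so the maximum of $W(x)$ over indicators of nonempty disjoint families in $E^+$ is positive.
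Scale the rewards so that this maximum is $1$.
By Lemma~\ref{lem:searcher}, it suffices to show that $V\le\kappa$.
The scaling means that every disjoint family $S_1,\ldots,S_t$ in $E^+$ satisfies
\begin{equation}
\sum_{j=1}^t\Bigl(1-\frac1{r(S_j)}\Bigr)\le k.
\label{eq:budget}
\end{equation}

Consider the hyperedges that are minimal, under inclusion, subject to having reward at least $3/2$.
Each is a singleton or has reward less than $3$.
Let $S_1,\ldots,S_t$ be a maximal disjoint family of them, and let $U$ be their union.
By heredity and maximality, $r(S\setminus U)<3/2$ for every hyperedge $S$.
Put
\[
y_i\equiv\frac{r_i}{r(S_j)}\Bigl(1-\frac1{r(S_j)}\Bigr)\quad\text{for } i\in S_j,
\]
and $y_i\equiv 0$ for $i\notin U$.
By \eqref{eq:budget}, $y$ can be increased to a vector in $\Y$.
Lemma~\ref{lem:hider} then gives a Hider strategy $q$ with $R(S,q)\le r(S)\prod_{i\in S}(1-y_i)$ for every hyperedge $S$.

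Define
\[
\omega(z)\equiv
\begin{cases}
2z/9, & \text{if } 0\le z\le 3,\\
\ln\bigl((z+3/2)/\kappa\bigr), & \text{if } z\ge 3.
\end{cases}
\]
The line is tangent to the logarithmic curve at $z=3$.
So $\omega$ is concave, and $\omega(z)\ge\ln((z+3/2)/\kappa)$ for all $z\ge 0$.
Since $\omega(0)=0$, it is also subadditive.

We claim that $1-y_i\le e^{-\omega(r_i)}$ for $i\in S_j$.
If $r(S_j)\le 3$, then $y_i\ge 2r_i/9=\omega(r_i)$, because $(z-1)/z^2\ge 2/9$ on $[3/2,3]$.
Otherwise $S_j=\{i\}$ and $r_i>3$, so that $1-y_i=1/r_i\le\kappa/(r_i+3/2)=e^{-\omega(r_i)}$.

For any hyperedge $S$, write $z=r(S\cap U)$.
The claim and subadditivity give
\[
R(S,q)\ \le\ (z+3/2)\,e^{-\omega(z)}\ \le\ \kappa,
\]
as required.
\hfill $\Box$

\section{Conclusion}
\label{sec:conclusion}

On a hereditary hypergraph, the fractional form of the partition bound of Lidbetter and Lin determines the value of the booby trap game to within a factor of $4/e$.
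Unless $\mathrm{P}=\mathrm{NP}$, this is the best constant that a polynomial-time algorithm can achieve on all such hypergraphs, for the value and for each player's strategy.

Our hard instances use many traps and specially built hypergraphs, so better algorithms are not excluded for structured classes such as matroids.
We have also not determined the largest ratio $V/L$ on hereditary hypergraphs for each fixed $k\ge 2$.
It lies between $4(k/(k+1))^{k+1}$ and $4/e$, and the example with six boxes in Section~\ref{sec:hereditary} shows that the lower figure is not the answer for $k=2$.
Finally, we do not know the best constant in Theorem~\ref{th:disjoint}.

\begin{thebibliography}{99}

\bibitem[Ageev and Sviridenko(2004)]{AS}
Ageev, A.~A. and Sviridenko, M.~I. (2004).
Pipage rounding: a new method of constructing algorithms with proven performance guarantee.
{\em Journal of Combinatorial Optimization}, 8:307--328.

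\bibitem[Alpern and Gal(2003)]{AlpernGal}
Alpern, S. and Gal, S. (2003).
{\em The Theory of Search Games and Rendezvous}.
Kluwer Academic Publishers.

\bibitem[Beigel et~al.(1995)]{BKS}
Beigel, R., Kummer, M., and Stephan, F. (1995).
Approximable sets.
{\em Information and Computation}, 120:304--314.

\bibitem[Feige(1998)]{Feige}
Feige, U. (1998).
A threshold of $\ln n$ for approximating set cover.
{\em Journal of the ACM}, 45:634--652.

\bibitem[Feige et~al.(2002)]{FHKS}
Feige, U., Halld\'orsson, M.~M., Kortsarz, G., and Srinivasan, A. (2002).
Approximating the domatic number.
{\em SIAM Journal on Computing}, 32:172--195.

\bibitem[Goldberg and Rudolf(2017)]{GoldbergRudolf}
Goldberg, N. and Rudolf, G. (2017).
On the complexity and approximation of the maximum expected value all-or-nothing subset.
arXiv:1706.07406.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988).
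{\em Geometric Algorithms and Combinatorial Optimization}.
Springer.

\bibitem[Lidbetter and Lin(2020)]{LL20}
Lidbetter, T. and Lin, K.~Y. (2020).
A search game on a hypergraph with booby traps.
{\em Theoretical Computer Science}, 821:57--70. arXiv:1903.12231.

\bibitem[Lidbetter and Lin(2024)]{LL24}
Lidbetter, T. and Lin, K.~Y. (2024).
A booby trap game.
arXiv:2412.01688.

\bibitem[Ogihara(1995)]{Ogihara}
Ogihara, M. (1995).
Polynomial-time membership comparable sets.
{\em SIAM Journal on Computing}, 24:1068--1081.

\bibitem[Raz(1998)]{Raz}
Raz, R. (1998).
A parallel repetition theorem.
{\em SIAM Journal on Computing}, 27:763--803.

\bibitem[Rostami(2026)]{Rostami}
Rostami, S. (2026).
The booby trap game on trees and beyond.
arXiv:2612.38048.

\bibitem[Srinivasan(2001)]{Srinivasan}
Srinivasan, A. (2001).
Distributions on level-sets with applications to approximation algorithms.
In {\em Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, pages 588--597.

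\bibitem[Tsai et~al.(2010)]{Tsai}
Tsai, J., Yin, Z., Kwak, J., Kempe, D., Kiekintveld, C., and Tambe, M. (2010).
Urban security: game-theoretic resource allocation in networked physical domains.
In {\em Proceedings of the 24th AAAI Conference on Artificial Intelligence}.

\end{thebibliography}

\end{document}
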